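# A Short Proof of the Convergence and Harmony Theorem for BYY-BMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Chen and Xu stated that, on a noiseless block matrix, their binary matrix factorization algorithm BYY-BMF converges in one iteration. They also stated that an initialization which separates the blocks gives the largest harmony and the true number of clusters. We give a short, complete proof in two steps: the first iteration fixes one label per block, and merging two labels lowers the harmony. The statement needs a correction, because the harmony inequality can fail when two blocks both fit in $1\times2$ or both fit in $2\times1$. We determine exactly when it fails and prove it in all other cases.

## 1 The Theorem and Earlier Work

Our subject is Theorem 1 of [1]. The only argument for it that we know is the one given there. It uses three lemmas, sketches the harmony inequality for one initialization, and omits the general case. The sketch compares only the data terms of the harmony. The omitted mixing-weight terms can favour the wrong answer, and for very small blocks they can reverse the inequality.

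We keep two ideas from [1]: a run is described by block labels $k_j$, and joining two blocks costs $n_1N_2+n_2N_1$ in the data term. One comparison of scores replaces the three lemmas. One numerical inequality then handles all initializations, with every term of the harmony included.

The algorithm is of classification EM type [2]. Computing the effect of a merge on a clustering criterion is standard for block models [3, 4]. No result of [1]–[4] is used in the proofs.

## 2 An Analysis of the BYY-BMF Algorithm

### 2.1 Details of the Algorithm

Let $X\in\{0,1\}^{n\times N}$. The algorithm gives each row and each column a label in $\{1,\dots,m\}$. The labels are recorded in indicator matrices $\boldsymbol A=[a_{i\ell}]_{n\times m}$ and $Y=[y_{\ell t}]_{m\times N}$. If label $\ell$ has $u_\ell$ rows and $U_\ell$ columns, the harmony is

$$H=\sum_{i,t}\varphi\big(x_{it},(\boldsymbol AY)_{it}\big)+\sum_{\ell=1}^m\big[(U_\ell+c)\ln\alpha_\ell+(u_\ell+c)\ln\beta_\ell\big]+\text{const}. \tag{1}$$

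Here $\boldsymbol\alpha,\boldsymbol\beta$ are probability vectors, $c=\xi\lambda_\ell-1\ge0$ is the exponent of their symmetric Dirichlet prior, $0\ln0=0$, and

$$\varphi(0,0)=0,\qquad \varphi(0,1)=-1,\qquad \varphi(1,1)=\ln(1-e^{-1}),\qquad \varphi(1,0)=-L.$$

As in the footnote of [1], $-L$ is the logarithm of a very small positive number and stands in for $\ln0$. Any $L\ge n+N$ will do. We call a term $\varphi(1,0)$ a *miss*. The other three values of $\varphi$ lie in $[-1,0]$.

A run starts from a matrix $\boldsymbol A^{(0)}\in\{0,1\}^{n\times m}$ and $\alpha_\ell=\beta_\ell=1/m$, and repeats the following steps.

**Yang-Step.** Each column $t$, and afterwards each row $i$, takes the label $\ell$ that maximizes, respectively,

$$\sum_i\varphi(x_{it},a_{i\ell})+\ln\alpha_\ell,\qquad\quad \sum_t\varphi(x_{it},y_{\ell t})+\ln\beta_\ell. \tag{2}$$

Ties are broken by a fixed order of the labels.

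**Ying-Step.** For a constant $d\ge0$, set

$$\alpha_\ell=\frac{U_\ell+d}{N+md},\qquad \beta_\ell=\frac{u_\ell+d}{n+md}. \tag{3}$$

Maximizing eq.(1) gives $d=c$, whereas eqs.(5)–(6) of [1] print $d=c\ln C(\xi,\boldsymbol\lambda)$. We leave $d$ free to cover both. The proof is unchanged if rows and columns have separate constants $c,d$.

**Model-Selection-Step** (optional). Unused labels are discarded and the weights are renormalized. The number of labels left is $\hat m$. This is the effect the step has in the proof in [1]. The harmony is that of the model with all $m$ labels.

The analysis in [1] does not specify $L$, the tie rule or the hyperparameters. Section 2.3 explains the conventions adopted here.

### 2.2 Convergence, Harmony and Model Selection

Assume $X=\boldsymbol A^*Y^*$ for indicator matrices with $m^*$ nonempty blocks, where $1\le m^*<\min\{n,N\}$. Thus $x_{it}=1$ exactly when row $i$ and column $t$ belong to the same block. Block $j$ has row set $\mathcal B_j^r$ and size $n_j\times N_j$. The rows and columns may come in any order.

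Take $m=m^*$. An initialization is *separating* if there are distinct labels $k_1,\dots,k_m$ such that

$$\sum_{i\in\mathcal B^r_j}a^{(0)}_{ik_j}>\sum_{i\in\mathcal B^r_j}a^{(0)}_{i\ell}\qquad\text{for all } j\text{ and all }\ell\ne k_j. \tag{4}$$

These are conditions (8)–(9) of [1]. Two sizes $u\times U$ and $v\times V$ form a *tiny pair* if $u=v=1$ and $U,V\le2$, or if $U=V=1$ and $u,v\le2$.

**Theorem 1.** *Let $\boldsymbol I_o$ be any initialization and $\boldsymbol I_*$ a separating one.*

*(a) From $\boldsymbol I_o$, BYY-BMF converges after one Ying-Yang iteration.*

*(b) With the Model-Selection-Step, $\hat m(\boldsymbol I_o)\le\hat m(\boldsymbol I_*)=m^*$.*

*(c) If no two blocks of $X$ form a tiny pair, then*

$$H(\boldsymbol I_o)\le H(\boldsymbol I_*), \tag{5}$$

*with equality if and only if $\hat m(\boldsymbol I_o)=m^*$.*

The theorem covers every outcome of a random initialization, including those with ties. The hypothesis of (c) holds, for instance, whenever each block has at least three entries. Proposition 1 below settles the matrices that do have a tiny pair.

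**Corollary 1.** *Let the entries of $\boldsymbol A^{(0)}$ be independent fair bits. For fixed $m$, the probability that the output satisfies $\boldsymbol AY=X$ tends to $m!/m^m$ as $\min_jn_j\to\infty$.*

An example shows why tiny pairs have to be mentioned. Take the flat prior $c=d=0$ and

$$X=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&1\\0&0&1&1\end{pmatrix},\qquad \boldsymbol I_*=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\0&0&1\end{pmatrix},\qquad \boldsymbol I_o=\begin{pmatrix}1&0&0\\1&0&0\\0&0&1\\0&0&1\end{pmatrix}.$$

The run from $\boldsymbol I_*$ recovers $X$, while the run from $\boldsymbol I_o$ joins the first two blocks. Joining them covers two zeros, but it doubles the weights attached to two rows and two columns. Hence $H(\boldsymbol I_o)-H(\boldsymbol I_*)=4\ln2-2>0$, and eq.(5) is false without a restriction.

The proof rests on two elementary lemmas.

**Lemma 1.** *If a label has weight at least $1/N$ and gives a column fewer misses in eq.(2) than every other label, then the column takes that label. The same holds for rows, with $1/n$ in place of $1/N$.*

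**Proof:** If the label gives $\mu$ misses, its score is at least $-L\mu-n-\ln N>-L(\mu+1)$. Every other label scores at most $-L(\mu+1)$. For rows, exchange $n$ and $N$. Q.E.D.

**Lemma 2.** *Let $g(u,v)=u\ln(1+v/u)+v\ln(1+u/v)$. If the positive integer sizes $u\times U$ and $v\times V$ do not form a tiny pair, then*

$$uV+vU>g(u,v)+g(U,V).$$

**Proof:** Put $\delta(u,v)=u+v-1-g(u,v)$. Since $uV\ge u+V-1$ and $vU\ge v+U-1$, the left side minus the right side is at least $\delta(u,v)+\delta(U,V)$. Concavity of the logarithm gives $g(u,v)\le(u+v)\ln2$, so $\delta(u,v)>\frac12$ when $u+v\ge5$. Up to symmetry, the remaining values are:

| $(u,v)$ | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(1,3)$ |
|---|---|---|---|---|
| $\delta$ | $1-\ln4\approx-0.39$ | $2-\ln\frac{27}4\approx0.09$ | $3-\ln16\approx0.23$ | $3-\ln\frac{256}{27}\approx0.75$ |

So the sum is positive unless $(1,1)$ is combined with $(1,1)$, $(1,2)$ or $(2,2)$. These are the tiny pairs. Q.E.D.

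**Proof of theorem:** (a) The columns of block $j$ are identical, so the first Yang-Step gives them a common label $k_j$. A row of block $j$ then has no miss under $k_j$ and $N_j$ misses under any other label. By Lemma 1 it also takes $k_j$.

After the Ying-Step, each used label has $\alpha_\ell\ge(1+d)/(N+md)\ge1/N$, and likewise $\beta_\ell\ge1/n$. For each column and row of block $j$, the label $k_j$ is now the only one without a miss. By Lemma 1 the next iteration changes no label, and hence no weight. The same holds if unused labels are discarded, since renormalizing gives eq.(3) with $\hat m$ in place of $m$.

(b) We have $\hat m=|\{k_1,\dots,k_m\}|\le m^*$. In the first Yang-Step, label $\ell$ gives a column of block $j$ exactly $n_j-\sum_{i\in\mathcal B_j^r}a^{(0)}_{i\ell}$ misses. By Lemma 1, the run from $\boldsymbol I_*$ therefore chooses the $m^*$ distinct labels of eq.(4).

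(c) Put $F(x)=(x+c)\ln(x+d)$. For any labelling $k$ of the blocks, substituting eq.(3) into eq.(1) gives

$$H(k)=\text{const}-\sum_{j\ne j':\,k_j=k_{j'}}n_jN_{j'}+\sum_{\ell=1}^m\big[F(u_\ell)+F(U_\ell)\big]. \tag{6}$$

This depends only on which blocks share a label. If $d=0<c$, an unused label makes $H=-\infty$ and (c) is immediate. So assume that $F(0)$ is finite.

Merge two groups of blocks, of total sizes $u\times U$ and $v\times V$, by giving them the same label. By eq.(6), $H$ falls by

$$\Delta=uV+vU-G(u,v)-G(U,V), \tag{7}$$

where

$$\begin{aligned}G(u,v)&=F(u+v)+F(0)-F(u)-F(v)\\&=u\ln\Big(1+\frac v{u+d}\Big)+v\ln\Big(1+\frac u{v+d}\Big)+c\ln\Big(1-\frac{uv}{(u+d)(v+d)}\Big)\ \le\ g(u,v).\end{aligned} \tag{8}$$

The two groups do not form a tiny pair. For single blocks this is the hypothesis, and a group of several blocks has at least two rows and two columns. So $\Delta>0$ by Lemma 2.

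The grouping produced by $\boldsymbol I_o$ arises from that of $\boldsymbol I_*$ by $m^*-\hat m(\boldsymbol I_o)$ merges, and each strictly lowers $H$. This proves eq.(5) and its equality case. Q.E.D.

**Proof of corollary:** We make the count in [1] precise. The output satisfies $\boldsymbol AY=X$ exactly when the $k_j$ are distinct. The sums $\sum_{i\in\mathcal B_j^r}a^{(0)}_{i\ell}$ are independent $\mathrm{Bin}(n_j,\frac12)$ variables. Two of them in the same block agree with probability $\binom{2n_j}{n_j}4^{-n_j}\to0$. Given that no such tie occurs, $k_j$ is the label with the largest sum, by Lemma 1. The $k_j$ are then independent and, by symmetry, uniform. So they are distinct with probability $m!/m^m$. Q.E.D.

### 2.3 The Remaining Cases and the Conventions

Nothing in this section is needed for Theorem 1.

**Proposition 1.** *Allow $X$ to have tiny pairs.*

*(a) The conclusion of Theorem 1(c) holds for all $\boldsymbol I_o$ if and only if $\Delta>0$ for each tiny pair of blocks. Every tiny pair has $\Delta>0$ when $d\ge1$, and $\Delta<0$ when $c=d=0$.*

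*(b) Let $c=d=0$, and evaluate $H$ after model selection, with the priors normalized on the surviving labels. Then the conclusion of Theorem 1(c) holds for every $X$.*

**Proof:** (a) Sufficiency is the merging argument above. For necessity, initialize with $\boldsymbol A^*$ modified so that the two blocks share a label. Then $H(\boldsymbol I_*)-H(\boldsymbol I_o)=\Delta$ and $\hat m(\boldsymbol I_o)=m^*-1$.

For a tiny pair, say with $u=v=1$, we have $\Delta=[1-G(1,1)]+[U+V-1-G(U,V)]$. If $d\ge1$, then $G(1,1)\le2\ln\frac32<1$, so both brackets are positive by eq.(8) and the table. If $c=d=0$, then $\Delta=\delta(1,1)+\delta(U,V)<0$.

(b) The flat density on $r$ labels is $(r-1)!$, so a merge from $r$ groups lowers $H$ by $\Delta+2\ln(r-1)$. For $r\ge3$ this is at least $2\delta(1,1)+2\ln2>0$. For $r=2$ we have $u+v=n\ge3$ and $U+V=N\ge3$, so Lemma 2 applies. Q.E.D.

Finally, the conventions of Section 2.1 cannot simply be dropped.

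1. *Nonnegative $c$ and $d$.* If $c<0$, the harmony tends to $+\infty$ as the weight of an unused label tends to $0$, so it has no maximizer. If $d<0$, eq.(3) does not give a probability vector when a label is unused.

2. *A symmetric prior.* Take blocks $2\times2$ and $3\times3$, unequal exponents for the two labels, and maximizing weights. By strict convexity of $x\ln x$, the two separating labellings have different harmonies. Then eq.(5) fails when $\boldsymbol I_*$ gives the smaller one.

3. *A common dimension when $c>0$.* Suppose the prior were restricted to the surviving labels. Merging two fixed blocks beside a growing third block would then raise $H$ by at least $c\ln N-O(1)$, whatever the two fixed sizes.

4. *A fixed tie rule.* If $\boldsymbol A^{(0)}$ is all ones and ties are broken separately for each column, the first iteration can split a block which the second reunites.

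5. *Large $L$.* Take three blocks with $n_1=n_2=1$. Start from $\boldsymbol A^*$ with $n_3-1$ further ones placed in column 1, in rows of block 3. This initialization is separating. Yet if $0<L\le n_3-2$, the first Yang-Step gives label 2 to the columns of both blocks 1 and 2.
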